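\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\Sob}{\mathcal{W}^{\beta,\infty}([-1,1]^d)}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bal}{{\boldsymbol{\alpha}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}

\title{A SHORT PROOF OF THE APPROXIMATION AND ESTIMATION BOUNDS FOR FULLY CONNECTED DEEP NEURAL NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

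\begin{document}
\maketitle

\begin{abstract}
\citet{tang2025} shows that fully connected ReLU networks of width $\mathcal{O}(\epsilon^{-d/(2\beta)})$ and depth $\mathcal{O}(\log(1/\epsilon)+1)$ approximate the Sobolev ball $\Sob$ with uniform error $\epsilon$, and deduces that multilayer perceptron estimators converge at the optimal rate up to a logarithmic factor. This note gives a short proof. We evaluate one family of periodic hat functions at two frequencies. The product of the two resulting partitions of unity has small supports, so the local Taylor approximation becomes a bilinear form in $\mathcal{O}(\epsilon^{-d/(2\beta)})$ fixed functions. The same formula serves in every dimension and at every point of the cube. The argument uses no case analysis, point-fitting network or correction near cell boundaries.
\end{abstract}

\section{Introduction}\label{sec:intro}

Working with the rectified linear unit (ReLU), \citet[Theorem 3]{tang2025} approximates functions of $d$ variables and smoothness $\beta$ to accuracy $\epsilon$ by fully connected networks of logarithmic depth and width $\mathcal{O}(\epsilon^{-d/(2\beta)})$. This is the square root of the width used by \citet{yarotsky2017}. Inserted into the general bound of \citet{farrell2021}, the result gives the rate of \citet{stone1982} up to a logarithmic factor \citep[Theorem 4]{tang2025}.

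This note proves the approximation theorem from Taylor's formula and two elementary lemmas, and then derives the rate. The difficulty is to let about $K^d$ units per layer handle about $K^{2d}$ local polynomials. The earlier proofs discussed below fix a grid of mesh about $K^{-2}$ and then make a narrow network reproduce its cells or its bump functions. We start instead from two partitions of unity that a narrow network can compute directly, and multiply them. Their product is automatically a partition of unity. It remains only to bound the diameters of its supports, which takes two applications of the triangle inequality.

The closest argument is that of \citet{tang2025}, from which we take the arrangement of the approximation as a sum of products of two factors. That proof has three cases. For even $d$, the coordinates are divided into two halves. For odd $d>1$, the bumps in the middle coordinate are factored into a block function and a sum over a residue class. This is checked in four situations, and the bumps at the ends of the blocks need a separate network. A third construction covers $d=1$. Our two partitions resemble these blocks and residue classes. Since their products need not equal any prescribed bump functions, none of the cases arises.

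The approximation bound also follows from the earlier work of \citet[Theorem 2(a)]{kohler2021}. They locate the input in a coarse cell and then in a fine one, store the Taylor coefficients in the connections between two layers, and combine shifted grids to handle cell boundaries. \citet{lu2021}, \citet{yang2024}, \citet{naglerlanger2026} and \citet{nagler2026} let width and depth vary together. The last of these attains the sharp rate and simplifies the standard components of such proofs. At the depth considered here, its bit extraction step could be omitted. Besides approximate multiplication, one would still need a network that locates the cell of the input outside an exceptional set, a network of width $\mathcal{O}(H)$ that fits $H^2$ prescribed values, and a median of shifted copies to repair the exceptional set. Lemma \ref{le:hats} below replaces these three components. We do not recover the stronger width--depth tradeoffs of those papers.

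Our remaining ingredients are known. Gluing Taylor polynomials by a partition of unity and multiplying by means of sawtooth functions follow \citet{yarotsky2017}, and the sawtooth network goes back to \citet{telgarsky2015}. Constructions on two scales also appear in \citet{yarotsky2018}, \citet{shen2019} and \citet{daubechies2022}. Evaluating a sum of $N^2$ terms with $\mathcal{O}(N)$ nonscalar multiplications is the device of \citet{paterson1973}.

Section \ref{sec:dnn} states the results and explains the construction, and Section \ref{sec:conclusion} closes the note. Appendix \ref{app:lemma} proves the two lemmas and Appendix \ref{app:proof} the two theorems.

Throughout, $\|g\|_\infty$ is the supremum of $|g|$ on $[-1,1]^d$, $\|g\|_{L_2(X)}^2\coloneqq\E[g(\mathbf{X})^2]$, and $\E_n$ averages over the sample. For a multi-index $\bal$ we write $|\bal|=\sum_i\alpha_i$, $\bal!=\prod_i\alpha_i!$ and $\bx^\bal=\prod_i x_i^{\alpha_i}$.

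\section{Deep neural networks}\label{sec:dnn}

We begin with the setting and the one statistical result that we quote. We then state the two theorems to be proved.

\subsection{Settings in \citet{farrell2021} and \citet{tang2025}}

Let $\sigma(t)\coloneqq\max(t,0)$, applied to vectors coordinatewise. For $H,L\in\mathbb{N}_+$, let $\MLP(H,L)$ consist of the maps
\begin{equation*}
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\end{equation*}
where the $A_l$ are arbitrary affine maps and each of the $L$ hidden layers has $H$ units. These are the fully connected networks, or multilayer perceptrons, of width $H$ and depth $L$. Write $\mathcal{F}_{\MLP}$ for those with $d$ inputs and one output. Their number of weights, including biases, is
\begin{equation}\label{eq:W}
W=(d+1)H+(L-1)(H^2+H)+H+1\le (d+3)H^2L.
\end{equation}

Let $\mathbf{Z}=(Y,\mathbf{X}')'$, let $\ell$ be a loss function, and let $f_*$ minimize $\E[\ell(f,\mathbf{Z})]$ over a class $\mathcal{F}$. Given observations $\bz_1,\dots,\bz_n$, the estimator is
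\begin{equation}\label{eq:estimator}
\hat f_{\MLP}\in\argmin_{f\in\mathcal{F}_{\MLP},\ \|f\|_\infty\le 2M}\ \sum_{i=1}^n\ell(f,\bz_i).
\end{equation}

\begin{assumption}\label{a:loss}
There are constants $C_\ell,c_1,c_2>0$ such that, for all $f,g\in\mathcal{F}\cup\mathcal{F}_{\MLP}$ and $h\in\mathcal{F}_{\MLP}$,
\begin{gather*}
|\ell(f,\bz)-\ell(g,\bz)|\le C_\ell|f(\bx)-g(\bx)|,\\
c_1\E[(h-f_*)^2]\le\E[\ell(h,\mathbf{Z})]-\E[\ell(f_*,\mathbf{Z})]\le c_2\E[(h-f_*)^2].
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:sample}
The observations are independent copies of $\mathbf{Z}$, and $\mathbf{X}$ has a continuous distribution on $[-1,1]^d$. Both $|Y|$ and $\|f_*\|_\infty$ are at most a fixed constant $M>0$.
\end{assumption}

The following is \citet[Theorem 2]{farrell2021}, specialized to fully connected networks. The architecture and $\gamma>0$ may depend on $n$. As in \citet{tang2025}, it serves only to pass from approximation to estimation.

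\begin{theorem}[Farrell, Liang and Misra]\label{th:flm}
Let Assumptions \ref{a:loss} and \ref{a:sample} hold with $f_*\in\mathcal{F}$, and put
\begin{equation*}
\epsilon_{\MLP}\coloneqq\sup_{g\in\mathcal{F}}\ \inf_{f\in\mathcal{F}_{\MLP},\ \|f\|_\infty\le 2M}\|f-g\|_\infty.
\end{equation*}
For $n$ large enough, with probability at least $1-e^{-\gamma}$, both $\|\hat f_{\MLP}-f_*\|_{L_2(X)}^2$ and $\E_n[(\hat f_{\MLP}-f_*)^2]$ are at most
\begin{equation*}
C\left(\frac{WL\log W}{n}\log n+\frac{\log\log n+\gamma}{n}+\epsilon_{\MLP}^2\right),
\end{equation*}
where $C$ does not depend on $n$.
\end{theorem}

For $\beta\in\mathbb{N}_+$, the Sobolev ball $\Sob$ consists of the functions whose weak derivatives $D^\bal f$, $|\bal|\le\beta$, are at most $1$ in absolute value almost everywhere. We work with their continuous representatives, which have Lipschitz derivatives up to order $\beta-1$ on the closed cube.

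\begin{assumption}\label{a:smooth}
$\mathcal{F}=\Sob$ for some $\beta\in\mathbb{N}_+$.
\end{assumption}

\subsection{Our approach}\label{sec:approach}

The next statement contains both parts of \citet[Theorem 3]{tang2025}, because its network is fully connected from the outset.

\begin{theorem}[Approximation]\label{th:approx}
For $\beta,d\in\mathbb{N}_+$ there is a constant $c=c(d,\beta)$ with the following property. For each $\epsilon\in(0,1)$ there is a fully connected architecture with
\begin{equation*}
H\le c\,\epsilon^{-\frac{d}{2\beta}},\qquad L\le c\,(\log(1/\epsilon)+1),\qquad W\le c\,\epsilon^{-\frac{d}{\beta}}(\log(1/\epsilon)+1),
\end{equation*}
such that every $f\in\Sob$ satisfies $\|f-\tilde f\|_\infty<\epsilon$ for some $\tilde f\in\MLP(H,L)$.
\end{theorem}

The proof is in Appendix \ref{app:approx}. It is built on the sawtooth function and the periodic hat functions
\begin{equation}\label{eq:hats}
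\tau(t)\coloneqq\dist(t,2\mathbb{Z}),\qquad h_j(t)\coloneqq\sigma\bigl(1-K\tau(t-j/K)\bigr),\quad j=1,\dots,2K,
\end{equation}
where $K\in\mathbb{N}_+$. For $\ba,\bb\in\{1,\dots,2K\}^d$, put
\begin{equation}\label{eq:uv}
u_\ba(\bx)\coloneqq\prod_{i=1}^d h_{a_i}(x_i/2),\qquad v_\bb(\bx)\coloneqq\prod_{i=1}^d h_{b_i}(Kx_i/4).
\end{equation}
The two families act like the hour hand and the minute hand of a clock. Each hand is read to within $\mathcal{O}(1/K)$ of a turn, and the two readings together determine $x_i$ to within $\mathcal{O}(1/K^2)$. Attaching a Taylor polynomial to each product $u_\ba v_\bb$ therefore gives coefficients $\theta_{\ba\bb\bal}$ with
\begin{equation*}
f(\bx)=\sum_\ba u_\ba(\bx)\Bigl(\sum_{\bb}\sum_{|\bal|<\beta}\theta_{\ba\bb\bal}\,\bx^\bal v_\bb(\bx)\Bigr)+\mathcal{O}(K^{-2\beta}).
\end{equation*}
The network computes the $\mathcal{O}(K^d)$ functions $u_\ba$ and $\bx^\bal v_\bb$, applies one matrix, and sums $\mathcal{O}(K^d)$ products.

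\begin{remark}
Only that matrix depends on $f$, and it does so linearly. All other parts of the network are determined by $d$, $\beta$ and $\epsilon$.
\end{remark}

The statistical consequence is \citet[Theorem 4]{tang2025}, which we prove in Appendix \ref{app:rate}.

\begin{theorem}[Estimation]\label{th:rate}
Let Assumptions \ref{a:loss}--\ref{a:smooth} hold, and define $\hat f_{\MLP}$ by \eqref{eq:estimator} with $H\asymp n^{\frac{d}{4\beta+2d}}$ and $L\asymp\log n$. For $n$ large enough, with probability at least $1-\exp(-n^{\frac{d}{2\beta+d}}\log^4 n)$,
\begin{enumerate}
\item[(a)] $\|\hat f_{\MLP}-f_*\|_{L_2(X)}^2\le C\bigl(n^{-\frac{2\beta}{2\beta+d}}\log^4 n+\frac{\log\log n}{n}\bigr)$,
\item[(b)] $\E_n[(\hat f_{\MLP}-f_*)^2]\le C\bigl(n^{-\frac{2\beta}{2\beta+d}}\log^4 n+\frac{\log\log n}{n}\bigr)$,
\end{enumerate}
where $C$ does not depend on $n$.
\end{theorem}

\begin{remark}
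The constants implicit in the choice of $H$ and $L$ may be any positive numbers. Substituting Theorem \ref{th:approx} into Theorem \ref{th:flm} covers sufficiently large constants, and the last paragraph of Appendix \ref{app:rate} covers the rest.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The square-root width comes from a single fact: two partitions of unity with $\mathcal{O}(K^d)$ members each can have a product whose supports have diameter $\mathcal{O}(K^{-2})$. With this product as its partition of unity, the construction of \citet{yarotsky2017} is narrow in every dimension. The hat functions are computed by the same sawtooth network that multiplication already requires.

\appendix

\section{Lemmas}\label{app:lemma}

\subsection{Periodic hat functions}

\begin{lemma}\label{le:hats}
The functions $h_j\ge0$ in \eqref{eq:hats} have the following properties.
\begin{enumerate}
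\item[(a)] $\sum_{j=1}^{2K}h_j=1$ on $\mathbb{R}$.
\item[(b)] If $x\mapsto h_a(x/2)\,h_b(Kx/4)$ is positive at $s,t\in[-1,1]$, then $|s-t|<8/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $h_j(t)=\sigma(1-\dist(Kt,\,j+2K\mathbb{Z}))$. Write $Kt=m+\lambda$ with $m\in\mathbb{Z}$ and $\lambda\in[0,1)$. Then $h_j(t)$ equals $1-\lambda$ if $j\equiv m$, equals $\lambda$ if $j\equiv m+1$ modulo $2K$, and vanishes otherwise.

(b) If $h_j$ is positive at $p$ and $q$, and $|p-q|\le1$, then
\begin{equation*}
|p-q|=\tau(p-q)\le\tau(p-j/K)+\tau(q-j/K)<2/K.
\end{equation*}
Taking $j=a$ and $(p,q)=(s/2,t/2)$ gives $|s-t|<4/K$. We may therefore take $j=b$ and $(p,q)=(Ks/4,Kt/4)$, which gives $|s-t|<8/K^2$.
\end{proof}

\subsection{Sawtooth and product networks}

We use the following consequences of the definition of $\MLP(H,L)$. A network can be widened by adding units with zero weights, and deepened because $\sigma\circ\sigma=\sigma$. When networks run in parallel, their widths add and the depth is the largest of their depths. When they are composed, adjacent affine maps merge, so their depths add and the width is the largest of their widths. In particular, an affine map placed before, between or after networks costs nothing. Two units carry a number through a layer, since $t=\sigma(t)-\sigma(-t)$.

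The next lemma is a form of \citet[Propositions 2 and 3]{yarotsky2017}. We include its proof.

\begin{lemma}\label{le:product}
Let $k\ge1$ and $r\ge2$ be integers.
\begin{enumerate}
\item[(a)] On $[-2^k,2^k]$, the function $\tau$ agrees with a network in $\MLP(3,k+1)$.
\item[(b)] There is a network $\Pi_r\in\MLP(3r,(r-1)(k+1))$ that maps $[-1,1]^r$ into $[-1,1]$ and satisfies $|\Pi_r(t_1,\dots,t_r)-t_1\cdots t_r|\le(r-1)4^{-k}$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[-1,1]$, put $\tau_j=\tau(2^jt)$ and $S_j=|t|-\sum_{i=1}^j4^{-i}\tau_i$. Squaring the identity $1-\tau_{j+1}=|1-2\tau_j|$ gives $4\tau_j(1-\tau_j)-\tau_{j+1}=\tau_{j+1}(1-\tau_{j+1})$. Since $\tau_0=|t|$, induction yields
\begin{equation*}
S_j=t^2+4^{-j}\tau_j(1-\tau_j).
\end{equation*}
Hence $0\le S_j\le|t|\le 1$ and $0\le S_k-t^2\le4^{-k}$. One layer computes $\tau_0=S_0=\sigma(t)+\sigma(-t)$, and each further layer of three units performs the step
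\begin{equation}\label{eq:step}
\tau_{j+1}=2\sigma(\tau_j)-4\sigma(\tau_j-\tfrac12),\qquad S_{j+1}=\sigma(S_j)-4^{-j-1}\tau_{j+1}.
\end{equation}
Thus a network in $\MLP(3,k+1)$ computes $t\mapsto(\tau_k,S_k)$. Rescaling its input proves (a).

For (b), set $\Pi_2(s,t)=S_k(\frac{s+t}{2})-S_k(\frac{s-t}{2})$. Its values lie in $[-1,1]$, and it differs from $st=(\frac{s+t}{2})^2-(\frac{s-t}{2})^2$ by at most $4^{-k}$. For $r>2$, set $\Pi_r=\Pi_2(\Pi_{r-1}(t_1,\dots,t_{r-1}),t_r)$. Each additional factor adds at most $4^{-k}$ to the error, $2$ to the width and $k+1$ to the depth.
\end{proof}

\section{Proofs}\label{app:proof}

\subsection{Proof of Theorem \ref{th:approx}}\label{app:approx}

\begin{proof}
Set
\begin{equation*}
K=\bigl\lceil4\sqrt d\,\epsilon^{-\frac1{2\beta}}\bigr\rceil,\qquad N=(2K)^d,\qquad B=e^{2d}N,\qquad r=d+\beta,
\end{equation*}
and let $k$ be the least integer with $4^k\ge4rBN/\epsilon$. Then $2^k\ge2N\ge4K$. Moreover $N=\mathcal{O}(\epsilon^{-d/(2\beta)})$ and $k=\mathcal{O}(\log(1/\epsilon)+1)$, with constants depending only on $d$ and $\beta$. Each of the indices $\ba,\bb$ in \eqref{eq:uv} takes $N$ values.

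\medskip\noindent\textbf{Step 1: Taylor approximation.}
By Lemma \ref{le:hats}(a), the products $u_\ba v_\bb$ are nonnegative and sum to $1$. For each pair $(\ba,\bb)$, choose a point $\bxi_{\ba\bb}\in[-1,1]^d$ at which $u_\ba v_\bb>0$, or take $\bxi_{\ba\bb}=\mathbf{0}$ if there is none. Expand the Taylor polynomial of $f$ at this point in monomials:
\begin{equation*}
P_{\ba\bb}(\bx)=\sum_{|\bal|<\beta}\frac{D^\bal f(\bxi_{\ba\bb})}{\bal!}(\bx-\bxi_{\ba\bb})^\bal=\sum_{|\bal|<\beta}\theta_{\ba\bb\bal}\,\bx^\bal.
\end{equation*}
If $u_\ba v_\bb$ is positive at $\bx\in[-1,1]^d$, Taylor's formula and Lemma \ref{le:hats}(b), applied in each coordinate, give
\begin{equation*}
|f(\bx)-P_{\ba\bb}(\bx)|\le\|\bx-\bxi_{\ba\bb}\|_1^\beta/\beta!\le(8d/K^2)^\beta\le\epsilon/2.
\end{equation*}
Consequently $f_1\coloneqq\sum_{\ba,\bb}u_\ba v_\bb P_{\ba\bb}$ satisfies $\|f-f_1\|_\infty\le\epsilon/2$. With $v_{\bb\bal}(\bx)\coloneqq\bx^\bal v_\bb(\bx)$, we can write
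\begin{equation}\label{eq:f1}
f_1=B\sum_\ba u_\ba g_\ba,\qquad g_\ba\coloneqq\sum_{\bb,\bal}\frac{\theta_{\ba\bb\bal}}{B}\,v_{\bb\bal}.
\end{equation}
The absolute values of the coefficients of $(\bx-\bxi_{\ba\bb})^\bal$ sum to at most $2^{|\bal|}$. Hence, for each $\ba$,
\begin{equation}\label{eq:rows}
\sum_{\bb,\bal}|\theta_{\ba\bb\bal}|\le N\sum_\bal\frac{2^{|\bal|}}{\bal!}\le Ne^{2d}=B.
\end{equation}

\medskip\noindent\textbf{Step 2: the network.}
Each $u_\ba$ and each $v_{\bb\bal}$ is a product of $r$ factors of the form $h_j(x_i/2)$, $h_j(Kx_i/4)$, $x_i$ or $1$. On the cube these factors take values in $[-1,1]$, and the arguments of $\tau$ occurring in them have absolute value at most $K+2\le2^k$. By Lemma \ref{le:product}(a), each factor is computed exactly by a network in $\MLP(3,k+2)$. Feeding the factors into $\Pi_r$ gives networks
\begin{equation*}
\tilde u_\ba,\ \tilde v_{\bb\bal}\in\MLP\bigl(3r,\ r(k+1)+1\bigr)
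\end{equation*}
that, on the cube, take values in $[-1,1]$ and are within $(r-1)4^{-k}$ of $u_\ba$ and $v_{\bb\bal}$. Following \eqref{eq:f1}, define
\begin{equation*}
\tilde f\coloneqq B\sum_\ba\Pi_2(\tilde u_\ba,\tilde g_\ba),\qquad\tilde g_\ba\coloneqq\sum_{\bb,\bal}\frac{\theta_{\ba\bb\bal}}{B}\,\tilde v_{\bb\bal}.
\end{equation*}
By \eqref{eq:rows}, $|\tilde g_\ba|\le1$ and $|\tilde g_\ba-g_\ba|\le(r-1)4^{-k}$. Therefore
\begin{equation*}
|\Pi_2(\tilde u_\ba,\tilde g_\ba)-u_\ba g_\ba|\le4^{-k}+|\tilde u_\ba-u_\ba|+|\tilde g_\ba-g_\ba|\le(2r-1)4^{-k}.
\end{equation*}
Summing over $\ba$ gives $\|\tilde f-f_1\|_\infty<2rBN4^{-k}\le\epsilon/2$, and so $\|f-\tilde f\|_\infty<\epsilon$.

To compute $\tilde f$, run the at most $(1+\beta^d)N$ networks $\tilde u_\ba$ and $\tilde v_{\bb\bal}$ in parallel, form all the pairs $(\tilde u_\ba,\tilde g_\ba)$ by one linear map, run $N$ copies of $\Pi_2$ in parallel, and take $B$ times their sum. Thus $\tilde f\in\MLP(H,L)$ with
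\begin{equation}\label{eq:size}
H=3r(1+\beta^d)N,\qquad L=(r+1)(k+1)+1.
\end{equation}
These numbers do not depend on $f$ and have the required orders. The bound on $W$ follows from \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

\begin{proof}
Put $\epsilon=\Lambda n^{-\beta/(2\beta+d)}$ with a constant $\Lambda\ge1$. Suppose first that, for large $n$, the given $H$ and $L$ are at least the width and depth of the approximating networks for this $\epsilon$. By Theorem \ref{th:approx}, this holds with $\Lambda=1$ when the constants implicit in $H$ and $L$ are large enough.

Apply Theorem \ref{th:flm} to the class $\{f\in\Sob:\|f\|_\infty\le M\}$, which contains $f_*$. Once $\epsilon<\min(1,M)$, the networks approximating its members are bounded by $2M$, so $\epsilon_{\MLP}\le\epsilon$. By \eqref{eq:W}, $W=\mathcal{O}(n^{d/(2\beta+d)}\log n)$. With $\gamma=n^{d/(2\beta+d)}\log^4n$ we obtain
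\begin{equation*}
\frac{WL\log W}{n}\log n+\frac{\gamma}{n}+\epsilon_{\MLP}^2=\mathcal{O}\bigl(n^{-\frac{2\beta}{2\beta+d}}\log^4n\bigr),
\end{equation*}
which proves (a) and (b).

For arbitrary implicit constants, we trade depth for width. Fix $m\in\mathbb{N}_+$. For $1\le i\le m$, the quantity $\tau_{j+i}=\tau(2^i\tau_j)$ is a continuous piecewise linear function of $\tau_j\in[0,1]$ with knots in $2^{-m}\mathbb{Z}$. A single layer with the units $\sigma(S_j)$ and $\sigma(\tau_j-l2^{-m})$, $0\le l<2^m$, therefore performs up to $m$ steps of \eqref{eq:step}. In \eqref{eq:size}, this replaces $k$ by $\lceil k/m\rceil$ and multiplies the width by at most $2^m$, while $\tilde f$ is unchanged on the cube. Now $k=\mathcal{O}(\log n)$ and $N=\mathcal{O}(\Lambda^{-d/(2\beta)}n^{d/(4\beta+2d)})$, with constants independent of $m$ and $\Lambda$. Choose $m$ so that the depth is at most the given $L$ for large $n$, and then $\Lambda$ so that the width is at most the given $H$. The preceding paragraph then applies.
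\end{proof}

\end{document}
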